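# The Price of Kimura's Controller Order in Static and Reduced-Order Output Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a stabilizable and detectable plant with $n$ states, $n_u$ inputs and $n_y$ outputs, the cone complementarity algorithm is guaranteed to reach the controller order $d=n-\max(n_u,n_y)$. In experiments it reaches Kimura's orders, namely those $m$ with $s=m+n_u+n_y-n\ge1$. It runs under a fixed bound on its linear matrix inequality (LMI) variables, and we ask how large that bound must be. Let $\kappa\ge2$ bound both a full-order LMI solution and the ratio of the plant norm to the decay rate one is willing to give up. We prove that, whenever $s\geq1$, order $m$ is attainable with the bound $\kappa^{c\lceil d/s\rceil}$, where $c$ is an absolute constant. No genericity is assumed. The exponent is optimal up to a constant factor when $m\ge2(n-n_u-n_y)$, which covers static feedback in all of Kimura's range. The same law holds for the robustness margin against unstructured perturbations of the state matrix. The main tool is a quantitative form of Heymann's lemma.**

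***Index Terms*—Conditioning, Heymann's lemma, linear matrix inequality, reduced-order stabilization, static output feedback.**

## I. INTRODUCTION

Let
$$\dot x=Ax+Bu,\qquad y=Cx \tag{1}$$
be a stabilizable and detectable plant of order $n$, with $n_u$ independent inputs and $n_y$ independent outputs, $1\le n_u,n_y<n$. A controller of order $m$ is a real matrix $K$ that produces the closed-loop matrix
$$A_{\rm cl}=\begin{bmatrix}A&0\\0&0_m\end{bmatrix}+\begin{bmatrix}0&B\\I_m&0\end{bmatrix}K\begin{bmatrix}0&I_m\\C&0\end{bmatrix}. \tag{2}$$
It is thus a static gain for an augmented plant. Throughout, we write
$$d=n-\max(n_u,n_y),\qquad s=m+n_u+n_y-n .$$

Two classical sufficient conditions for generic stabilizability are $m\ge d$ (Davison and Chatterjee [2]) and $s\ge1$ (Kimura [3]). The cone complementarity algorithm of El Ghaoui, Oustry and AitRami [1] provably meets the first. It met the second in all of their random tests, which were run under the constraint $\operatorname{Tr}(X+S)\le10^5$ on the LMI variables.

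How large must such a bound be for Kimura's orders to remain available? The size of $X$ and $S$ reflects the conditioning of the closed-loop Lyapunov function. So this also asks what is lost by removing the controller states between the two classical orders.

Later work has mostly concerned existence and complexity. Wang [4] and Rosenthal and Wang [5] lowered the order needed for generic plants, without bounds that are uniform over plants. Static stabilization is now known to be NP-hard [6], [7], and [6] exhibits stabilizable plants for which no stabilizing gain can be written down in polynomial time.

The closest quantitative results treat other problems. Mehrmann and Xu [8] analyze the conditioning of pole placement by state feedback. Tsiamis *et al.* [9] relate the difficulty of state-feedback control to the controllability index. Peng and Vempala [10] and Nie [11] bound the conditioning of random block Krylov matrices under eigenvalue separation assumptions, with a loss per block that grows with the dimension. We know of no earlier bound that compares Kimura's orders with full order for every plant.

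We show that the loss is at most a power with exponent proportional to $\lceil d/s\rceil$, and that this is sharp for $m\ge2(n-n_u-n_y)$. For example, if $n_u+n_y\ge(1+\varepsilon)n$, static feedback is within a fixed power of dynamic feedback, however large $n$ is. If $n_u=n_y=(n+1)/2$, static stabilization is still possible, but it can be exponentially fragile on an open set of plants.

Section II gives the bounds on the LMI variables. Section III treats robustness margins, and Section IV gives examples. The controller is constructed in the appendixes.

*Notation:* $\|\cdot\|$ is the spectral norm and $\sigma_j$ the $j$th largest singular value, taken as zero beyond the rank. Empty blocks are allowed. Only the range of $B$ and the kernel of $C$ matter, so we normalize the plant to make $[B_\perp^T\ \ B]$ and $[C_\perp\ \ C^T]$ orthogonal matrices. The symbols $c$ and $O(\cdot)$ involve absolute constants only.

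## II. BOUNDS ON THE LMI VARIABLES

### A. Formulation

The constraints used in [1] for the decay rate $\beta$ are
$$\begin{gathered}B_\perp(AX+XA^T+2\beta X)B_\perp^T\le0,\\ C_\perp^T(A^TS+SA+2\beta S)C_\perp\le0,\qquad \begin{bmatrix}X&I\\I&S\end{bmatrix}\ge0.\end{gathered} \tag{3}$$
We call a solution a *$\beta$-pair*, and $\operatorname{Rank}(X-S^{-1})$ its *order*. Suppose that $\tilde X>0$ and $A_{\rm cl}\tilde X+\tilde XA_{\rm cl}^T+2\beta\tilde X\le0$. Then the leading $n\times n$ blocks of $\tilde X$ and $\tilde X^{-1}$ form a $\beta$-pair of order at most $m$. Define
$$M_m(\beta)=\inf\{\max(\|X\|,\|S\|):\ (X,S)\text{ is a $\beta$-pair of order}\le m\}.$$
The least trace bound compatible with order $m$ lies between $M_m$ and $2nM_m$. Computing $M_n$ is an LMI problem.

Order $d$ costs nothing, that is, $M_d=M_n$. Indeed, if the order exceeds $n-n_u$, the ranges of $X-S^{-1}$ and $B$ share a vector $b\ne0$. Subtracting a suitable multiple of $bb^T$ from $X$ preserves (3) and lowers the order. The argument for $n-n_y$ is dual.

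### B. The Upper Bound

As in the controller reconstruction of [1], we accept a final decay rate $\alpha<\beta$. Put
$$\kappa=\max\Big\{2,\ M_n(\beta),\ \frac{\|A+\alpha I\|}{\beta-\alpha}\Big\}. \tag{4}$$

**Theorem 2.1:** Suppose that (3) is feasible, $\alpha<\beta$ and $s\ge1$. Let $\Lambda=\kappa^{c\lceil d/s\rceil}$. There are a controller of order $m$ and a matrix $\tilde X$ such that
$$A_{\rm cl}\tilde X+\tilde XA_{\rm cl}^T+2\alpha\tilde X<0,\qquad \Lambda^{-1}I\le\tilde X\le\Lambda I,$$
and $\|A_{\rm cl}+\alpha I\|\le(\beta-\alpha)\Lambda$. In particular, $M_m(\alpha)\le\kappa^{c\lceil d/s\rceil}$.

We deduce this from a statement that is also used in Section III. For $\Gamma\ge2$, call a matrix $F$ *$\Gamma$-stable* if it is Hurwitz, $\|F\|\le\Gamma$, and $\|(\lambda I-F)^{-1}\|\le\Gamma$ for $\operatorname{Re}\lambda\ge0$. The next theorem is proved in Appendix B.

**Theorem 2.2:** Let $\Gamma\ge2$. Suppose that $P,Q\ge0$, that $\|A\|,\|P\|,\|Q\|\le\Gamma$, and that
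$$B_\perp(AP+PA^T)B_\perp^T\le-\Gamma^{-1}I,\qquad C_\perp^T(A^TQ+QA)C_\perp\le-\Gamma^{-1}I. \tag{5}$$
If $s\ge1$, some controller of order $m$ makes $A_{\rm cl}$ a $\Gamma^{O(\lceil d/s\rceil)}$-stable matrix.

*Proof of Theorem 2.1:* Take a $\beta$-pair with $X,S\le\kappa I$. By (3), $X,S\ge\kappa^{-1}I$. Hence $A'=(A+\alpha I)/(\beta-\alpha)$ satisfies (5) with $P=X$, $Q=S$ and $\Gamma=\kappa$. Let $A'_{\rm cl}$ be given by Theorem 2.2. Then $A_{\rm cl}=(\beta-\alpha)A'_{\rm cl}-\alpha I$ has the form (2). The solution of $A'_{\rm cl}\tilde X+\tilde XA'^T_{\rm cl}=-I$ obeys the stated bounds by Lemma A.1(a). ∎

### C. The Lower Bound

Put $k=\min(d,n_u,n_y)$ and $r=\max(m,s)$. When $n_u+n_y\ge n$, these are simply $d$ and $s$. We describe the example for $n_u\ge n_y$, and take the transposed plant otherwise. For $a\ge1$, consider
$$\dot z=az+w,\quad \dot w=z+u_1,\quad \dot v=u_2,\quad \dot\xi=-a\xi+Ju_3,\qquad y=(w,v). \tag{6}$$
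Here $z,w\in\mathbf R^k$, $v\in\mathbf R^{n_y-k}$, $\xi\in\mathbf R^{n-n_y-k}$, and $J$ has $n_u-n_y$ orthonormal columns. The state $\xi$ only adjusts the dimensions. Note that $m+\dim v=r$ and $a\le\|A\|\le2a$. Let
$$\rho(b)=\big(b+\sqrt{b^2+1}\big)^2 .$$

**Theorem 2.3:** Let $0\le\beta\le a$ and $s\ge1$. For the plant (6), $M_n(\beta)=\rho(a+\beta)$, and every $\beta$-pair of order at most $m$ satisfies
$$\|X\|\,\|S\|\ge\rho(a+\beta)^{2\max(1,\,k/r)}. \tag{7}$$
For $\alpha=0$ and $\beta=a$, we have $\kappa=\rho(2a)$ and
$$M_m(0)\ge(\kappa/4)^{\max(1,\,k/r)}.$$
If $m\ge2(n-n_u-n_y)$, this is at least $\kappa^{\lceil d/s\rceil/8}$.

*Proof:* We first reduce to the variables $(z,w)$. Let $\Pi x=(z,w,v)$, so that $\Pi A=A'\Pi$ and $C=C'\Pi$ for suitable $A',C'$. Put $S'=(\Pi S^{-1}\Pi^T)^{-1}$, and note that $\|S'\|\le\|S\|$. If $C'x'=0$, then $x=S^{-1}\Pi^TS'x'$ satisfies $\Pi x=x'$ and $Cx=0$. Therefore
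$$x'^TS'(A'+\beta I)x'=x^TS(A+\beta I)x\le0 .$$

Let $\hat X,\hat Y,\hat S$ be the $(z,w)$ principal blocks of $X,S^{-1},S'$. The matrices $\hat X-\hat Y$ and $\hat Y-\hat S^{-1}$ are positive semidefinite, with ranks at most $m$ and $\dim v$. Hence
$$\hat X\ge\hat S^{-1},\qquad\operatorname{Rank}(\hat X-\hat S^{-1})\le r. \tag{8}$$
With $b=a+\beta$, both $Z=\hat X$ and $Z=\hat S$ satisfy
$$2bZ_{zz}+Z_{zw}+Z_{wz}\le0 .$$
Write $\rho=\rho(b)$. The matrix $\left[\begin{smallmatrix}2b&1\\1&0\end{smallmatrix}\right]$ has eigenvalues $\rho^{1/2}$ and $-\rho^{-1/2}$. Rotate each coordinate pair $(z_i,w_i)$ to its orthonormal eigenbasis. In the resulting $k\times k$ blocks, the two inequalities read
$$\hat X_{22}\ge\rho\hat X_{11},\qquad\hat S_{22}\ge\rho\hat S_{11}. \tag{9}$$

By (8), $\hat X_{11}^{-1}\le(\hat X^{-1})_{11}\le\hat S_{11}$. Together with (9), this gives $\|X\|\|S\|\ge\rho^2$. It also gives
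$$\det\hat X=\frac{\det\hat X_{22}}{\det(\hat X^{-1})_{11}}\ge\rho^k\frac{\det\hat X_{11}}{\det\hat S_{11}} .$$
Exchange $\hat X$ and $\hat S$ and multiply the two bounds to obtain $\det(\hat X\hat S)\ge\rho^{2k}$. By (8), at most $r$ eigenvalues of $\hat X\hat S$ differ from one, and each is at most $\|X\|\|S\|$. This proves (7).

In the rotated coordinates, $X=S=\operatorname{diag}(I_k,\rho I_k,I)$ is a $\beta$-pair of order $k$. So $M_n(\beta)=\rho$. The bound on $M_m(0)$ follows from $\rho(2a)\le4\rho(a)$.

Finally, let $e=n-n_u-n_y$. If $e\le0$, then $k/r=d/s$. If $e>0$ and $m\ge2e$, then $d=k+e$, $r=m$ and $s\ge\max(e,m/2)$, so $d/s\le2k/r+1$. In both cases $\lceil d/s\rceil\le4\max(1,k/r)$. Also $\kappa/4\ge\kappa^{1/2}$, because $\kappa\ge16$. ∎

*Remark 2.1:* Genericity does not remove the obstruction. Fix $M<M_m(0)$. By compactness, the plants that have a $0$-pair of order at most $m$ bounded by $M$ form a closed set. So no plant near (6) has such a pair. On the other hand, the diagonal $a$-pair above satisfies the first two LMI's strictly at rate $a/2$. It therefore remains an $(a/2)$-pair for nearby plants.

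### D. Number of Linearization Steps

The algorithm of [1] takes for $(X_{j+1},S_{j+1})$ a minimizer of $\operatorname{Tr}(S_jX+X_jS)$ subject to (3). Even without a trace bound, it cannot reach a large solution quickly.

**Corollary 2.1:** Consider (6) with $n_u+n_y>n$, $m=0$, $0\le\beta\le a$ and $\rho=\rho(a)\ge2n$. Start the algorithm at any $\beta$-pair with $\|X_0\|,\|S_0\|\le\rho^2$. If $X_jS_j=I$, then $j\ge(d/s-2)/5$.

*Proof:* The optimal values $t_j=\operatorname{Tr}(S_jX_{j+1}+X_jS_{j+1})$ are nonincreasing [1, Th. 2.1], and $t_0\le2\operatorname{Tr}X_0S_0\le\rho^5$. Thus $X_{j+1}\le\rho^5S_j^{-1}\le\rho^5X_j$, and likewise for $S$. So $\|X_j\|,\|S_j\|\le\rho^{2+5j}$. Now apply (7). ∎

For $n_u=n_y=(n+1)/2$, at least $(n-5)/10$ outer iterations are needed.

## III. ROBUSTNESS MARGINS

The same law can be stated without LMI's and without any loss of decay rate. For a stabilizing controller, let
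$$\mathcal T(\lambda)=[I_n\ \ 0]\,(\lambda I-A_{\rm cl})^{-1}\,[I_n\ \ 0]^T$$
be the transfer matrix from a state disturbance to the plant state. Let $\gamma_m$ be the infimum of $\|\mathcal T\|_\infty$ over stabilizing controllers of order at most $m$, and let $\gamma_\infty$ be the infimum over all orders. No bound is placed on the gain.

The number $1/\gamma_m$ is the best radius of quadratic stability at order $m$ when $A$ is replaced by $A+\Delta(t)$ with $\Delta$ unstructured [12]. We use the scale-free quantity
$$g_m=\max(2,\|A\|\gamma_m).$$

**Theorem 3.1:** If $s\ge1$, every stabilizable and detectable plant satisfies $g_m\le g_\infty^{\,c\lceil d/s\rceil}$.

*Proof:* Since $n_u<n$, stabilizability forces $A\neq0$. Rescale time so that $\|A\|=1$. Choose a stabilizing controller of any order with $\|\mathcal T\|_\infty\le2g_\infty$. By (2), $B_\perp(\lambda I-A)\mathcal T=B_\perp$. Hence
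$$W(\lambda)=\frac{I+\mathcal T(\lambda)(I+A)}{\lambda+1}$$
also satisfies $B_\perp(\lambda I-A)W=B_\perp$. Its impulse response $h$ decays exponentially, with $h(0)=I$ and $B_\perp\dot h=B_\perp Ah$.

Put $P=\int_0^\infty hh^Tdt$. Integrating the derivative of $B_\perp hh^TB_\perp^T$ gives $B_\perp(AP+PA^T)B_\perp^T=-I$. Parseval's identity gives $\|P\|\le(1+4g_\infty)^2$. The transposed argument yields $Q$. So Theorem 2.2 applies with $\Gamma=g_\infty^{O(1)}$. It bounds the whole closed-loop resolvent, and hence its leading block. ∎

The next theorem shows that this exponent is also optimal, up to a constant factor, when $m\ge2(n-n_u-n_y)$.

**Theorem 3.2:** For the plant (6) and $s\ge1$,
$$g_\infty\le g_k\le38a^2,\qquad g_m\ge a^{\max(2,\,k/r)}.$$

*Proof:* Take a stabilizing controller of order at most $m$. Put $\gamma=\|\mathcal T\|_\infty$, $\mu=\lambda-a$ and $E(\mu)=\mathcal T_{zw}(a+\mu)$. The $z$ row and the $z$ column of $\lambda I-A_{\rm cl}$ give
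$$\mathcal T_{ww}=\mu E,\qquad\mathcal T_{wz}=E,\qquad\mu\mathcal T_{zz}=I+E. \tag{10}$$
The function $E$ is analytic on $|\mu|\le a$, and $E(0)=-I$.

The controller and the integrators $v$ together form a system $H(\lambda)$ from $w$ to $u_1$, with at most $r$ states. We have
$$\mu E(\mu)=\big[(a+\mu-\mu^{-1})I-H(a+\mu)\big]^{-1}.$$
The scalar term is unchanged by $\mu\mapsto-1/\mu$. Any two values of $H$ differ by a matrix of rank at most $r$, and inversion preserves the rank of a difference. Hence
$$\operatorname{Rank}\big(\mu^2E(\mu)+E(-1/\mu)\big)\le r$$
for all but finitely many $\mu$, and by continuity on the whole circle $|\mu|=a$. On that circle, therefore,
$$\sigma_{i+r}(\mu^2E(\mu))\le\sigma_i(E(-1/\mu)),\qquad\|\mu^2E(\mu)\|\le a\gamma. \tag{11}$$

For $1\le j\le k$, let $N_j$ be the maximum over $|\mu|\le a$ of the product of the $j$ largest singular values of $E(\mu)$, and let $N_0=1$. This product is the norm of the $j$th exterior power of $E$, which is analytic. So the maximum is attained on $|\mu|=a$. Also $N_j\ge1$, since $E(0)=-I$. In particular, $\gamma\ge aN_1\ge a$.

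By (11),
$$a^{2j}N_j\le(a\gamma)^rN_{j-r}\qquad(r\le j\le k).$$
If $L=\lfloor k/r\rfloor\ge1$, multiply these inequalities for $j=r,2r,\dots,Lr$. This gives $a^{rL(L+1)}\le(a\gamma)^{rL}$. In all cases, $\|A\|\gamma\ge a^{\max(2,L+1)}$, which proves the lower bound.

For the upper bound, set $u_2=-av$ and $u_3=0$. On each pair $(z_i,w_i)$, use the first-order controller $q/p$, where
$$p=\mu-8a^3,\qquad q=\big[(\lambda\mu-1)p-(\lambda+a)^3\big]/\mu .$$
Here $q$ is a polynomial of degree at most one. The closed-loop polynomial of each pair is $(\lambda+a)^3$, and $E=p(\lambda+a)^{-3}I$. On the imaginary axis $|\mu|=|\lambda+a|\ge a$, so (10) gives $\|E\|\le9$, $\|\mathcal T_{ww}\|\le9a$ and $\|\mathcal T_{zz}\|\le10$. Thus $\|\mathcal T\|_\infty\le19a$. ∎

## IV. EXAMPLES

The figures below are evaluations of the preceding bounds, not solver output.

### A. A Five-State Plant

The random tests in [1] use $(n,n_u,n_y,m)=(6,4,3,0)$, $(5,2,2,5)$, $(6,3,3,1)$ and $(5,3,3,0)$. In each case $\lceil d/s\rceil\le3$, so they probe only small exponents.

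Even so, the last set of dimensions contains a failure. Take (6) with $a=8$, so that all plant entries are $0$, $1$ or $8$. A stabilizing static gain exists. By (7), however, every $\beta$-pair of order zero with $\beta\ge0$ has
$$\operatorname{Tr}(X+S)\ge2\rho(8)^2>131\,000 .$$
The bound $10^5$ excludes all static solutions, for this plant and all plants near it.

### B. A Larger Plant

Take (6) with $n=41$, $n_u=n_y=21$ and $a=2$. Kimura's condition holds at every order.

| Order $m$ | $s$ | $M_m(0)$ | $g_m$ |
|---|---|---|---|
| 0 | 1 | $>4\cdot10^{24}$ | $>10^6$ |
| 1 | 2 | $>2\cdot10^{12}$ | $\ge1024$ |
| 20 | 21 | $<18$ | $\le152$ |

## V. CONCLUDING REMARKS

The two classical order bounds are the end points of one scale. Order $d$ is free, while Kimura's least order can raise the conditioning to a power proportional to $d$. For static feedback, the worst-case exponent is determined up to a constant factor in all dimensions with $n_u+n_y>n$.

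Three points are not settled here. First, our upper and lower bounds need not match when $n-n_u-n_y<m<2(n-n_u-n_y)$. Second, we have not optimized $c$, and we do not know whether Theorem 2.1 needs the loss of decay rate. Third, the upper bounds are existence statements: we do not claim that the linearization algorithm finds these controllers.

## APPENDIX A
## A QUANTITATIVE HEYMANN LEMMA

Heymann's lemma [13] says that a controllable system becomes controllable from one input after a state feedback. Lemma A.4 bounds the cost of stabilizing through $s$ inputs, using only a small preliminary feedback. Its proof grows a Krylov chain, as in Hautus [14], in a block Hessenberg form like the staircase form of [15]. The new point is the rule for choosing each block, which keeps the feedback small however long the chain becomes.

In this appendix, $(A,B)$ is an arbitrary real pair and $\Gamma\ge2$. Call the pair *$\Gamma$-stabilizable* if $\|A\|,\|B\|\le\Gamma$ and $A+BF$ is $\Gamma$-stable for some $F$ with $\|F\|\le\Gamma$.

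**Lemma A.1:**

(a) If $F$ is $\Gamma$-stable and $FP+PF^T=-I$, then $(2\Gamma)^{-1}I\le P\le\Gamma^3I$.

(b) Suppose that $P\ge0$, that $\|A\|,\|B\|,\|P\|,\|Y\|\le\Gamma$, and that $AP+BY+(AP+BY)^T\le-\Gamma^{-1}I$. Then $(A,B)$ is $\Gamma^{O(1)}$-stabilizable.

(c) If $(A,B)$ is $\Gamma$-stabilizable and $[U\ V]$ is orthogonal, the *compression* $(U^TAU,\,[U^TAV\ \ U^TB])$ is $\Gamma^{O(1)}$-stabilizable.

(d) If $F$ is $\Gamma$-stable and $\|E\|\le1/(2\Gamma)$, then $F+E$ is $2\Gamma$-stable.

(e) If $F_1,F_2$ are $\Gamma$-stable and $\|E\|,\|T\|,\|T^{-1}\|\le\Gamma$, then $T\left[\begin{smallmatrix}F_1&E\\0&F_2\end{smallmatrix}\right]T^{-1}$ is $\Gamma^{O(1)}$-stable.

(f) Every square matrix is within distance $\varepsilon$ of a matrix whose inverse has norm at most $1/\varepsilon$.

*Proof:* For (a), testing the equation on an eigenvector of $P$ gives the lower bound. The resolvent at $i\omega$ has norm at most $\Gamma$, and at most $(|\omega|-\Gamma)^{-1}$ for $|\omega|\ge2\Gamma$. Parseval's identity then gives $\|P\|\le(4\Gamma^3+2/\Gamma)/(2\pi)\le\Gamma^3$.

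For (b), put $P'=P+I/(4\Gamma^2)$ and $F=A+BYP'^{-1}$. For $\operatorname{Re}\lambda\ge0$,
$$(\lambda I-F)P'+P'(\lambda I-F)^*\ge I/(2\Gamma).$$
Hence $\lambda I-F$ is invertible, with inverse of norm at most $4\Gamma\|P'\|$.

For (c), apply (a) to $A+BF$. Multiply the Lyapunov equation by $U^T$ and $U$, and insert $I=UU^T+VV^T$ between $A$ and $P$. Then use (b).

Part (d) follows from the Neumann series, and (e) from block inversion. For (f), add $\varepsilon$ to each singular value. ∎

The next lemma supplies one block of the chain. Its multiplier estimate is a matrix analog of the one familiar from trust-region problems [16].

**Lemma A.2:** Let $\Pi$ be an orthogonal projector with $\sigma_t(\Pi B)\ge\eta>0$. Let $Y$ have $t$ columns and let $\delta>0$. There are $V$ and a symmetric $R$ with
$$V^TV=I_t,\quad\Pi V=V,\quad\Pi(Y+\delta BB^TV)=VR,\quad R\ge\tfrac12\delta\eta^2I .$$

*Proof:* Maximize $2\operatorname{Tr}V^TY+\delta\operatorname{Tr}V^TBB^TV$ over the nonempty compact manifold defined by the first two equations. The Lagrange condition is the third equation, with $R$ symmetric.

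Fix a unit vector $e\in\mathbf R^t$ and put $v=Ve$. The span of the first $t$ left singular vectors of $\Pi B$ contains a unit vector $v'$ orthogonal to the $(t-1)$-dimensional space $Ve^\perp$. We have $\|B^Tv'\|\ge\eta$, and we choose the sign so that $v'^TYe\ge0$. The matrix $V+(v'-v)e^T$ is feasible, so maximality gives
$$2v^TYe+\delta\|B^Tv\|^2\ge\delta\eta^2 .$$
The left side is at most $2v^TYe+2\delta\|B^Tv\|^2=2e^TRe$. ∎

Stabilizing through a chain of $\ell$ blocks costs a power $O(\ell)$.

**Lemma A.3:** Partition the state as $(x_1,\dots,x_\ell,x_*)$, with $\ell\ge1$ and $x_j\in\mathbf R^t$. Let $A$ be block upper Hessenberg, and put $R_j=A_{j+1,j}$ for $1\le j<\ell$. Let $B$ have first block $R_0\in\mathbf R^{t\times t}$ and all other blocks zero. Suppose that $\|A\|,\|B\|\le\Gamma$, that $\|R_j^{-1}\|\le\Gamma$ for $0\le j<\ell$, and that $(A_{**},A_{*\ell})$ is $\Gamma$-stabilizable. Then $(A,B)$ is $\Gamma^{O(\ell)}$-stabilizable.

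*Proof:* Choose $F_*$ of norm at most $\Gamma$ such that $\bar A=A_{**}+A_{*\ell}F_*$ is $\Gamma$-stable. Define
$$Hx=x_\ell-F_*x_*,\qquad\zeta_j(x)=H(A+2I)^jx,\qquad Tx=(x_*,\zeta_0,\dots,\zeta_{\ell-1}).$$
Then $\|T\|\le\Gamma^{O(\ell)}$. To bound $T^{-1}$, put
$$p_j(x)=\|(x_*,\zeta_0,\dots,\zeta_j)\|,\qquad q_j(x)=\|(x_{\ell-j},\dots,x_\ell,x_*)\| .$$
We have $q_0\le(1+\Gamma)p_0$. The identities $\zeta_j(Ax)=\zeta_{j+1}(x)-2\zeta_j(x)$ and $(Ax)_*=\bar Ax_*+A_{*\ell}\zeta_0(x)$ give
$$p_j(Ax)\le(3+2\Gamma)\,p_{j+1}(x).$$
For $j\le\ell-2$, solving block row $\ell-j$ of $Ax$ for $x_{\ell-j-1}$ gives
$$q_{j+1}(x)\le(1+\Gamma^2)\,q_j(x)+\Gamma q_j(Ax).$$
So if $q_j\le c_jp_j$ for all $x$, then $q_{j+1}\le\Gamma^5c_jp_{j+1}$ for all $x$. By induction, $\|T^{-1}\|\le\Gamma^{5\ell}$.

The Hessenberg structure shows that $H(A+2I)^jB$ vanishes for $j<\ell-1$ and equals $R=R_{\ell-1}\cdots R_0$ for $j=\ell-1$. The gain $F=-R^{-1}H(A+2I)^\ell$ has norm at most $\Gamma^{O(\ell)}$ and gives
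$$\dot x_*=\bar Ax_*+A_{*\ell}\zeta_0,\qquad\dot\zeta_j=-2\zeta_j+\zeta_{j+1}\ \ (j<\ell-1),\qquad\dot\zeta_{\ell-1}=-2\zeta_{\ell-1}.$$
The $\zeta$ block is $-2I$ plus a shift, so it is $3$-stable. Lemma A.1(e) finishes the proof. ∎

**Lemma A.4:** Let $(A,B)$ be $\Gamma$-stabilizable, with $d\ge1$ states and $q$ inputs. Let $1\le s\le q$, and let $G_0\in\mathbf R^{q\times s}$ have norm at most $\Gamma$. There are $\Phi$ and $G$ with
$$\|\Phi\|\le1/\Gamma,\qquad\|G-G_0\|\le1/\Gamma,$$
such that $(A+B\Phi,\,BG)$ is $\Gamma^{O(\lceil d/s\rceil)}$-stabilizable.

*Proof:* Whenever $\|\Phi\|\le1/\Gamma$, the pair $(A+B\Phi,B)$ is $2\Gamma$-stabilizable. By Lemma A.1(c), all its compressions are $\Gamma_1$-stabilizable, where $\Gamma_1=\Gamma^{O(1)}$ does not depend on $\Phi$. Put
$$t=\lceil s/2\rceil,\qquad\delta=\frac1{2\Gamma^2},\qquad\eta=\frac1{10\Gamma^2\Gamma_1^2}.$$
Split $G_0=[G_a\ G_b]$, where $G_a$ has $t$ columns.

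*Step 1: the first $t$ inputs drive a chain.* Suppose that $V_1,\dots,V_j$ have been chosen, and let $\Pi_j$ project onto the orthogonal complement of their columns. Put $\Pi_0=I$, $Y_0=BG_a$, and $Y_j=AV_j$ for $j\ge1$. As long as $\sigma_t(\Pi_jB)\ge\eta$, Lemma A.2 gives a new orthonormal block $V_{j+1}$ with
$$\Pi_j(Y_j+\delta BB^TV_{j+1})=V_{j+1}R_j,\qquad\|R_j^{-1}\|\le2/(\delta\eta^2).$$
The process stops after $\ell\le d/t\le2d/s$ blocks, with $\sigma_t(\Pi_\ell B)<\eta$. Define
$$\Phi=\delta B^T\sum_{j=1}^{\ell-1}V_{j+1}V_j^T,\qquad G_1=G_a+\delta B^TV_1,$$
with $G_1=G_a$ if $\ell=0$. The sum is a partial isometry. Hence $\|\Phi\|$ and $\|G_1-G_a\|$ are at most $1/(2\Gamma)$.

Let $U$ be an orthonormal basis of the range of $\Pi_\ell$. In the basis $(V_1,\dots,V_\ell,U)$, the matrix $A'=A+B\Phi$ is block upper Hessenberg, with $A'_{j+1,j}=R_j$ for $1\le j<\ell$. If $\ell\geq1$, we also have $BG_1=V_1R_0$.

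*Step 2: the other inputs replace what is left of $B$.* Put $B_*=U^TB$. By compression, there are $F_1,F_2$ of norm at most $\Gamma_1$ such that
$$A'_{**}+A'_{*\ell}F_1+B_*F_2$$
is $\Gamma_1$-stable. The middle term is absent if $\ell=0$.

Let $W$ consist of the first $s-t$ right singular vectors of $B_*$. Since $s-t\ge t-1$, we have $\|B_*(I-WW^T)\|<\eta$. Apply Lemma A.1(f) to $W^TG_b$. Changing $G_b$ within the range of $W$, we obtain $G_2$ with
$$\|G_2-G_b\|\le1/(2\Gamma),\qquad\|(W^TG_2)^{-1}\|\le2\Gamma .$$
Put $F_3=(W^TG_2)^{-1}W^TF_2$. Then $W^T(G_2F_3-F_2)=0$, so
$$\|B_*(G_2F_3-F_2)\|\le5\eta\Gamma^2\Gamma_1=1/(2\Gamma_1).$$
By Lemma A.1(d), the matrix $A'_{**}+B_*G_2F_3+A'_{*\ell}F_1$ is $2\Gamma_1$-stable.

*Step 3: conclusion.* Put $G=[G_1\ G_2]$ and $A''=A'+BG_2F_3U^T$. If $\ell=0$, then $A''$ is $2\Gamma_1$-stable. Otherwise $A''$ differs from $A'$ only in its last block column, and $(A'',BG_1)$ satisfies the hypotheses of Lemma A.3 with parameter $\Gamma^{O(1)}$. In both cases, $(A',BG)$ is $\Gamma^{O(\ell+1)}$-stabilizable. ∎

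## APPENDIX B
## PROOF OF THEOREM 2.2

We make the closed loop block triangular, as in Kimura's argument [3] and its geometric and Sylvester-equation forms [17], [18]. Lemma A.4 keeps the invariant subspace well conditioned.

The augmentation (2) changes neither $d$ nor $s$, and (5) persists with $\operatorname{diag}(P,0)$ and $\operatorname{diag}(Q,0)$. We may therefore assume that $m=0$. By transposition, we may assume that $n_u\ge n_y$. Then $d=n-n_u$, $n_y=d+s$ and $s\le n_u$.

*Step 1: a ball of admissible subspaces.* Put $A_1=B_\perp AB_\perp^T$ and $B_1=B_\perp AB$. Since
$$B_\perp APB_\perp^T=A_1(B_\perp PB_\perp^T)+B_1(B^TPB_\perp^T),$$
Lemma A.1(b) shows that $(A_1,B_1)$ is $\Gamma^{O(1)}$-stabilizable. Dually, there is $L$ of norm at most $\Gamma^{O(1)}$ such that $(C_\perp^T+LC)AC_\perp$ is $\Gamma^{O(1)}$-stable.

Put $\Xi_0=(C^T-C_\perp L)\Omega$. The matrix $B_\perp\Xi_0$ is $d\times(d+s)$, so we can choose $\Omega$ orthogonal such that
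$$B_\perp\Xi_0=[Z_0\ \ 0],\qquad B^T\Xi_0=[W_0\ \ G_0],$$
where the blocks have $d$ and $s$ columns. We have
$$[\Xi_0\ \ C_\perp]^{-1}=\begin{bmatrix}\Omega^TC\\C_\perp^T+LC\end{bmatrix}.$$
By the Neumann series and Lemma A.1(d), there is $\varepsilon=\Gamma^{-O(1)}<1$ with the following property. Whenever $\|\Xi-\Xi_0\|\le3\varepsilon$, the matrix $T=[\Xi\ \ C_\perp]$ and its inverse have norm at most $\Gamma^{O(1)}$, and the $(2,2)$ block $\Theta_2$ of $T^{-1}AT$ is $\Gamma^{O(1)}$-stable. The matrix $C\Xi$ is then invertible, because $CT=[C\Xi\ \ 0]$ has full row rank.

*Step 2: choosing a subspace in the ball.* By Lemma A.1(f), choose $Z$ with $\|Z-Z_0\|\le\varepsilon$ and $\|Z^{-1}\|\le1/\varepsilon$. The pair $(A_1+B_1W_0Z^{-1},B_1)$ is $\Gamma_2$-stabilizable for some $\Gamma_2=\Gamma^{O(1)}$. We take $\Gamma_2$ to be at least $\|G_0\|$ and $(1+\|Z\|)/\varepsilon$.

Lemma A.4, with parameter $\Gamma_2$, provides $\Phi$ and $G$. It also provides $F$ of norm at most $\Gamma^{O(\lceil d/s\rceil)}$ such that
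$$\Theta_0=A_1+B_1(W_0Z^{-1}+\Phi+GF)$$
is $\Gamma^{O(\lceil d/s\rceil)}$-stable. Define
$$\Xi=B_\perp^T[Z\ \ 0]+B[W_0+\Phi Z\ \ \ G],$$
$$U=\begin{bmatrix}Z&0\\-FZ&I_s\end{bmatrix},\qquad\Theta_1=U^{-1}\begin{bmatrix}\Theta_0&B_1G\\0&-I_s\end{bmatrix}U .$$
Then $\|\Xi-\Xi_0\|\le3\varepsilon$. By Lemma A.1(e), $\Theta_1$ is $\Gamma^{O(\lceil d/s\rceil)}$-stable. Direct multiplication gives $B_\perp\Xi=[I\ \ 0]U$ and $B_\perp A\Xi=[\Theta_0\ \ B_1G]U$. Therefore
$$B_\perp(\Xi\Theta_1-A\Xi)=0. \tag{12}$$

*Step 3: the gain.* Set
$$K=B^T(\Xi\Theta_1-A\Xi)(C\Xi)^{-1}.$$
By (12), $(A+BKC)\Xi=\Xi\Theta_1$. Also $(A+BKC)C_\perp=AC_\perp$. Hence
$$T^{-1}(A+BKC)T=\begin{bmatrix}\Theta_1&E\\0&\Theta_2\end{bmatrix},$$
where $E$ is a block of $T^{-1}AT$ and so has norm at most $\Gamma^{O(1)}$. Lemma A.1(e) shows that $A+BKC$ is $\Gamma^{O(\lceil d/s\rceil)}$-stable. ∎
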